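# Polyhedral Approximation Is Nearly Optimal Among Linear Formulations of Two-Stage Robust Programs with Symmetric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The General Polyhedral Approximation (GPA) of Grunau, Niemann and Stiller replaces the set $\mathcal U\subseteq\mathbb R^m$ of righthand sides of a two-stage robust linear program by the vertices of a dominating polytope. More vertices give a better factor. We show how far this trade-off can be improved by any linear program whose constraints do not depend on the first-stage costs. For every permutation-invariant uncertainty set we identify a factor $\beta_\Lambda$ that GPA attains, up to $1+1/m$, with $m^{O(\Lambda)}$ vertices. For fixed $\varepsilon>0$ and $\Lambda\ge C_\varepsilon\ln^4m$, we prove unconditionally that the factor $(1-\varepsilon)\beta_\Lambda$ requires $\exp(\Omega(\Lambda/\ln^2m))$ inequalities. The hard instance has size $m^{O(\ln m)}$ and uses additional rows without uncertainty. Instances of polynomial size lose an arbitrarily small power of $m$ in the exponent. For budgeted uncertainty with budget $\Gamma$, a factor $\rho\le(1-\varepsilon)m/\Gamma$ has worst-case size $\exp(\tilde\Theta(\Gamma/\rho))$ whenever $\Gamma/\rho\ge C_\varepsilon\ln^4m$, while one scenario suffices for the factor $m/\Gamma$.

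**Keywords:** Two-Stage Robust Optimization · Linear Programming · Extended Formulations · Lower Bounds · Budgeted Uncertainty

## 1 Introduction

A two-stage robust program is a game with three moves. A planner commits to a decision $\boldsymbol x$, an adversary reveals a righthand side $\boldsymbol h\in\mathcal U$, and the planner restores feasibility with a decision $\boldsymbol y$. For a polytope $\mathcal U$, one copy of $\boldsymbol y$ per vertex turns the game into a linear program. For the budgeted set [4], in which $\Gamma$ out of $m$ rows may deviate, this takes $\binom m\Gamma$ copies.

Ben-Tal et al. [1] reduce the number of copies by dominating $\mathcal U$ with a simplex. Grunau et al. [13] admit arbitrary dominating polytopes and combinations of polytopes. For the budgeted set, their scaled budget policy has factor $\Gamma/\Lambda$ with $\binom m\Lambda$ vertices. It competes with the quasi-nominal solution, which sets all rows to their maximum and has factor $m/\Gamma$.

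Domination ignores the constraint matrices. One might therefore expect that a linear program designed for the given matrices can be much smaller or much more accurate. We show that, for permutation-invariant sets and in the worst case, it cannot.

**Our Results.** We study *linear formulations*: linear programs whose solutions are robustly feasible and whose constraints may depend arbitrarily on all data except the first-stage costs. For every permutation-invariant uncertainty set we define a *flattened policy*, a case of GPA with $m^{O(\Lambda)}$ vertices, and an associated factor $\beta_\Lambda$ (Theorem 1). For the budgeted set it needs only $\binom m\Lambda$ vertices, and
$$\beta_\Lambda=\frac{\Gamma}{\Lambda+(\Gamma-\Lambda)^2/(m-\Lambda)} .$$
For $\Lambda<\Gamma<m$ this is smaller than both $\Gamma/\Lambda$ and $m/\Gamma$.

The main result is a matching lower bound (Theorem 2). If $\Lambda\ge C_\varepsilon\ln^4m$, there is an instance of size $m^{O(\ln m)}$, with additional certain rows, on which every linear formulation with factor $(1-\varepsilon)\beta_\Lambda$ has size $\exp(\Omega(\Lambda/\ln^2m))$. The bound holds for each such uncertainty set individually. It is sharp up to $1-\varepsilon$ in the factor and up to $O(\ln^3m)$ in the exponent of the size.

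We derive the resulting trade-offs for the budgeted set and the Euclidean ball. In particular, once $\Gamma\ge C_\varepsilon\sqrt m\ln^2m$, improving on the quasi-nominal factor by a fixed percentage requires size $\exp(\Omega(\Gamma^2/(m\ln^2m)))$.

**Related Work.** Deciding two-stage robust feasibility is coNP-complete [17]. Feige et al. [9] rule out factors below $\Omega(\log m/\log\log m)$ under a complexity assumption. Affine policies [2] match this for budgeted sets and nonnegative recourse [8]. For general recourse and general sets they can lose $\Omega(m^{1/2-\varepsilon})$ [3]. El Housni and Goyal [7] bound the power of piecewise static policies in a model with uncertain coefficients. These lower bounds are conditional or concern one class of policies. Thomä et al. [19] improve the simplex of [1], and for budgeted uncertainty our $\beta_1$ equals their factor.

Our proof uses the connection between linear programs and nonnegative factorizations, due to Yannakakis [20] and extended to approximations in [5]. Lemma 6 is a corruption bound in the tradition of Razborov [18], see also [6]. Hypercontractivity was applied to communication with correlated inputs in [14]. Lemma 9 is a version of the junta approximation of Göös et al. [11], proved with the density-restoring partition of [12]. Kothari et al. [15] use such approximations to bound the size of linear programs. Our encoding by partial bijections follows pigeonhole principles from proof complexity, cf. [10].

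**Notation.** Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $(x)^+=\max\{x,0\}$. A vector is *sorted* if it is nonnegative and nonincreasing. We write $(x)_j=x(x-1)\cdots(x-j+1)$ and $(\boldsymbol\ell)_{\boldsymbol\nu}=\prod_\tau(\ell_\tau)_{\nu_\tau}$. The sum of the entries of $\boldsymbol\ell$ is $|\boldsymbol\ell|$. For a random variable, $\|g\|_q=(\mathbb E|g|^q)^{1/q}$. Constants may depend on $\varepsilon$, and $\tilde\Theta$ hides powers of $\ln m$.

## 2 General Linear Formulations

We work in the model of [13]:
$$\begin{aligned}z_{AR}(\mathcal U)=\min_{\boldsymbol x\ge\boldsymbol 0}\ &\boldsymbol c^T\boldsymbol x+\max_{\boldsymbol h\in\mathcal U}\min_{\boldsymbol y(\boldsymbol h)\ge\boldsymbol 0}\boldsymbol d^T\boldsymbol y(\boldsymbol h)\\ \text{s.t. }&\boldsymbol{Ax}+\boldsymbol{By}(\boldsymbol h)\ge\boldsymbol h,\quad \boldsymbol{Cx}+\boldsymbol{Dy}(\boldsymbol h)\ge\boldsymbol b\qquad\forall\boldsymbol h\in\mathcal U.\end{aligned}\tag{1}$$
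Here $\boldsymbol A,\boldsymbol C,\boldsymbol b,\boldsymbol c,\boldsymbol d$ are nonnegative, and $m$ counts the uncertain rows. The set $\mathcal U\subseteq[0,1]^m$ is compact, convex and down-monotone, and it contains the unit vectors. We call it *symmetric* if it is also invariant under permuting coordinates. For $\boldsymbol w\ge\boldsymbol 0$ put $\|\boldsymbol w\|=\max_{\boldsymbol h\in\mathcal U}\boldsymbol h^T\boldsymbol w$.

An *instance* consists of $\boldsymbol A,\boldsymbol B,\boldsymbol C,\boldsymbol D,\boldsymbol b,\boldsymbol d$. Let $\mathcal X$ be the set of pairs $(\boldsymbol x,z)\ge\boldsymbol 0$ for which every scenario has a feasible second stage of cost at most $z$.

**Definition 1 (Linear Formulation).** *A linear formulation of size $N$ and factor $\rho\ge1$ is a polyhedron $\mathcal Q$ in the variables $(\boldsymbol x,z)$ and any auxiliary variables, described by $N$ inequalities and any number of equations. Its projection must lie in $\mathcal X$, and*
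$$\min_{\mathcal Q}\ \boldsymbol c^T\boldsymbol x+z\le\rho\,z_{AR}(\mathcal U)\qquad\text{for all }\boldsymbol c\ge\boldsymbol 0 .$$

There is no restriction on the time needed to find $\mathcal Q$. A set $\mathcal V$ *dominates* $\mathcal U$ if every scenario lies below a point of $\mathcal V$.

**Lemma 1 ([1], [13, Lemma 1]).** *If $\mathcal V$ dominates $\mathcal U$ and $\mathcal V\subseteq\beta\,\mathcal U$ with $\beta\ge1$, then $z_{AR}(\mathcal U)\le z_{AR}(\mathcal V)\le\beta z_{AR}(\mathcal U)$.*

For such a polytope $\mathcal V$, the program with one copy of $\boldsymbol y$ per vertex is a linear formulation with factor $\beta$. GPA with several polytopes is also covered: stack its programs and add the equations that combine their solutions. So is the program for optimal affine policies when $\mathcal U$ is a polytope.

## 3 Flattening the Uncertainty Set

From now on $\mathcal U$ is symmetric and $1\le\Lambda<m$ is an integer. For sorted $\boldsymbol w$, let $\boldsymbol w^\Lambda$ arise by replacing the last $m-\Lambda$ entries by their mean.

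**Definition 2 (Flattened Policy).** *Let*
$$\beta_\Lambda=\max\{\|\boldsymbol w\|/\|\boldsymbol w^\Lambda\| : \boldsymbol w\ne\boldsymbol 0\text{ sorted}\}.$$
*Let $\mathcal P_\Lambda$ be the set of scenarios whose $m-\Lambda$ smallest entries are equal. The flattened policy rounds these scenarios up to multiples of $m^{-2}$, scales them by $\beta_\Lambda$, and uses their convex hull as $\mathcal V$.*

**Theorem 1.** *The polytope $\mathcal V$ has at most $m^{7\Lambda}$ vertices, dominates $\mathcal U$, and lies in $(1+\frac1m)\beta_\Lambda\,\mathcal U$.*

*Proof.* For sorted $\boldsymbol w$, some sorted $\boldsymbol h\in\mathcal U$ attains $\|\boldsymbol w^\Lambda\|$. Symmetry and convexity give $\boldsymbol h^\Lambda\in\mathcal P_\Lambda$, and
$$(\boldsymbol h^\Lambda)^T\boldsymbol w=\boldsymbol h^T\boldsymbol w^\Lambda\ge\|\boldsymbol w\|/\beta_\Lambda .$$
By symmetry, no $\boldsymbol w\ge\boldsymbol 0$ separates a scenario from $\beta_\Lambda\operatorname{conv}\mathcal P_\Lambda-\mathbb R^m_+$. This proves domination. Rounding adds at most $m^{-2}\boldsymbol 1\in\frac1m\mathcal U$ and leaves at most $\binom m\Lambda(m^2+1)^{\Lambda+1}\le m^{7\Lambda}$ points. ∎

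The budgeted set is $\mathcal U_\Gamma=\{\boldsymbol h\in[0,1]^m:\sum_jh_j\le\Gamma\}$, where $\Gamma$ is an integer.

**Corollary 1.** *For $\mathcal U_\Gamma$ and $\Lambda\le\Gamma<m$, we have $\beta_\Lambda=\Gamma\big/\big(\Lambda+\frac{(\Gamma-\Lambda)^2}{m-\Lambda}\big)$. This factor is attained with $\binom m\Lambda$ vertices.*

*Proof.* In the previous proof, $\boldsymbol h$ can always be the indicator vector of $[\Gamma]$. Thus the permutations of the single vector $\boldsymbol h^\Lambda$ suffice, without rounding. The ratio $\boldsymbol h^T\boldsymbol w/(\boldsymbol h^\Lambda)^T\boldsymbol w$ is maximized on an extreme ray of the cone of sorted vectors, hence at the indicator vector of some $[s]$. It is nondecreasing in $s$ up to $\Gamma$ and nonincreasing afterwards. ∎

Our main theorem states that little more is possible.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\mathcal U\subseteq[0,1]^m$ be symmetric, and let the integers $q\ge2$ and $\Lambda$ satisfy*
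$$Cq^2m^{2/q}\ln^2m\le\Lambda<m .$$
*Then there is an instance of (1), of encoding length $m^{O(q)}$, on which every linear formulation with factor at most $(1-\varepsilon)\beta_\Lambda$ has size at least*
$$\exp\left(\frac{c\,\Lambda}{q\,m^{2/q}\ln m}\right).$$

**Remark 1.** The choice $q=\lceil\ln m\rceil$ gives the bound $\exp(\Omega(\Lambda/\ln^2m))$. For fixed $\eta>0$, the choice $q=\max\{2,\lceil4/\eta\rceil\}$ gives instances of polynomial size and the bound $\exp(\Lambda/m^\eta)$, for large $m$ and $\Lambda\ge m^\eta$.

Sections 4 to 6 contain the proof. We set up a linear system that covers a random vector $\boldsymbol a$ by a list of sparse vectors, called sketches. Its unknowns are encoded so that a small formulation yields a simple approximate dual solution of this system. We then make one sketch a noisy copy of $\boldsymbol a$. A simple dual solution cannot react to this change, which bounds its value.

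## 4 Noisy Copies of a Worst-Case Direction

Set
$$\delta=\frac\varepsilon5,\qquad M=m^{20q},\qquad k=\lfloor\delta\Lambda\rfloor,\qquad r=\left\lfloor\frac{\delta^2k}{\ln M}\right\rfloor,\qquad\Delta=\frac r{20\,m^{2/q}} .$$
Taking $C$ large makes $m$ and $\Lambda$ as large as we need in terms of $\varepsilon$. It also ensures
$$\Delta\ge10^4\ln M\qquad\text{and}\qquad\Delta=\Omega\big(\Lambda/(qm^{2/q}\ln m)\big).$$
We will prove the lower bound $e^{\Delta/4}$.

Take a maximizer $\boldsymbol w$ in Definition 2 with $w_1=1$, and replace each $w_j$ by $(m-\Lambda)\max\{1,\lceil m^2w_j\rceil\}$. The new entries are integers in $[1,m^3]$. Their mean $\bar w$ over $\mathcal J=\{\Lambda+1,\dots,m\}$ is an integer too. Put $\omega=w_\Lambda$ and $v=\|\boldsymbol w^\Lambda\|$. Before scaling, rounding increased $\|\boldsymbol w^\Lambda\|\ge1$ by at most $1/m$. Hence
$$\|\boldsymbol w\|\ge\frac{\beta_\Lambda v}{1+1/m},\qquad m^2\le v\le m^4 .\tag{2}$$

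Let $\boldsymbol a$ be the random vector with $a_j=w_j$ for $j\le\Lambda$, whose other entries are drawn independently and uniformly from the list $(w_j)_{j\in\mathcal J}$. These other entries are at most $\omega$.

**Lemma 2.** $\mathbb E\|\boldsymbol a\|\ge(1-\delta)\beta_\Lambda v$.

*Proof.* Let the sorted scenario $\boldsymbol h$ attain $\|\boldsymbol w\|$, and put $H(i)=h_1+\dots+h_i$. Let $n_{\boldsymbol a}(x)$ count the entries of $\boldsymbol a$ above $x$. By symmetry, $\|\boldsymbol a\|\ge\int_0^\infty H(n_{\boldsymbol a}(x))\,dx$, with equality for $\boldsymbol w$.

For $x\ge\omega$ we have $n_{\boldsymbol a}(x)=n_{\boldsymbol w}(x)$. For $x<\omega$, the variable $n_{\boldsymbol a}(x)$ has mean $i=n_{\boldsymbol w}(x)\ge\Lambda$ and variance at most $i$. Since $H$ is concave and nondecreasing,
$$\mathbb EH(n_{\boldsymbol a}(x))\ge H(i)\,\mathbb E\min\{1,n_{\boldsymbol a}(x)/i\}\ge(1-\Lambda^{-1/2})H(i).$$
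Integrate and use (2). ∎

Next we isolate the small entries of a scenario. Let
$$\mathcal H=\Big\{\boldsymbol h'\in[0,v/(k\omega)]^{\mathcal J}:\ \bar w\sum_{j}h'_j\le v\Big\}.$$

**Lemma 3.** *For each $\boldsymbol h\in\mathcal U$ there are $\boldsymbol h'\in\mathcal H$ with $h_j'\le h_j$ and a number $v'\le(1+\delta)v$ such that, for all outcomes $\boldsymbol a$,*
$$\boldsymbol h^T\boldsymbol a=v'-\sum_{j\in\mathcal J}(h_j-h'_j)(\omega-a_j)+\sum_{j\in\mathcal J}h'_j(a_j-\bar w).$$

*Proof.* Restrict $\boldsymbol h$ to $\mathcal J$ and set its $k$ largest entries to zero, or all entries if $|\mathcal J|<k$. Call the result $\boldsymbol h'$, and let $\boldsymbol h^*$ be the sorted version of $\boldsymbol h$. For $i\le\Lambda$ we have $i\omega h_i^*\le(\boldsymbol h^*)^T\boldsymbol w^\Lambda\le v$. Thus $h'_j\le h_k^*\le v/(k\omega)$. Also $\bar w\sum_jh'_j\le\boldsymbol h^T\boldsymbol w^\Lambda\le v$.

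The identity holds with $v'=\boldsymbol h^T\tilde{\boldsymbol w}$, where $\tilde{\boldsymbol w}$ arises from $\boldsymbol w^\Lambda$ by raising the selected coordinates to $\omega$. Rearrangement gives $v'\le v+k\omega h^*_\Lambda\le(1+\delta)v$. ∎

A *sketch* of $\boldsymbol a$ is a random vector $\boldsymbol s\in\mathbb Z^{\mathcal J}$ in which, independently, $s_j=ra_j$ with probability $1/r$ and $s_j=0$ otherwise. Thus $0\le s_j\le m^4$ and $\mathbb E[s_j\mid\boldsymbol a]=a_j$.

We use two distributions for $\boldsymbol a$ together with a list $\boldsymbol S=(\boldsymbol s_1,\dots,\boldsymbol s_M)$:

- Under $\mathbb E_0$, the list consists of sketches of $M$ independent copies of $\boldsymbol a$ and is independent of $\boldsymbol a$.
- Under $\mathbb E_1$, we additionally draw $\alpha\in[M]$ uniformly and replace $\boldsymbol s_\alpha$ by a sketch of $\boldsymbol a$ itself.

The list has the same law in both cases. Define
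$$\mu_\alpha(\boldsymbol h')=\Big(\sum_{j\in\mathcal J}h'_j(s_{\alpha j}-\bar w)-2\delta v\Big)^+,\qquad W=W(\boldsymbol S)=\max_{\boldsymbol h'\in\mathcal H}\sum_{\alpha=1}^M\mu_\alpha(\boldsymbol h').$$
Since $h'_js_{\alpha j}\le rv/k\le m^4$, we always have $\mu_\alpha\le m^5$ and $W\le Mm^5$. On average $W$ is much smaller.

**Lemma 4.** $\mathbb EW\le m^5$.

*Proof.* Fix $\boldsymbol h'\in\mathcal H$ and let $\xi=\delta k/(rv)$. The independent variables $\xi h'_js_{\alpha j}$ lie in $[0,\delta]$, and their means sum over $j$ to at most $\xi v$. From $e^x\le1+(1+\delta)x$ on $[0,\delta]$ we get
$$\mathbb Ee^{\xi\mu_\alpha(\boldsymbol h')}\le1+e^{\delta\xi v-2\delta\xi v}=1+e^{-\delta^2k/r}\le1+1/M .$$
By convexity, $W$ is attained at one of the at most $(m+1)2^m\le e^m$ vertices of $\mathcal H$. Therefore $\mathbb Ee^{\xi W}\le e^{m+1}$. Jensen's inequality gives $\mathbb EW\le(m+1)/\xi\le m^5$. ∎

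For a function $g$ of one sketch, write $\hat g(\boldsymbol a)=\mathbb E[g(\boldsymbol s)\mid\boldsymbol a]$.

**Lemma 5.** *Every $g\ge0$ satisfies $\|\hat g\|_{10\Delta}\le\|g\|_q$.*

*Proof.* Put $q'=10\Delta$, so $q'\ge q$ and $r=2q'm^{2/q}$. First consider one coordinate, and assume $\mathbb Eg=1$. Every value of $s$ has probability at least $m^{-2}$, so $\max g\le m^{2/q}\|g\|_q$. Moreover, $\hat g(a)-1=(g(ra)-\mathbb Eg(ra))/r$. This gives
$$|\hat g-1|\le\frac{\|g\|_q}{2q'},\qquad\operatorname{Var}\hat g\le\frac{\operatorname{Var}g}r\le\frac{\operatorname{Var}g}{2q'} .$$
If $\|g\|_q\ge2$, then $\hat g\le\|g\|_q$ everywhere. Otherwise $q'|\hat g-1|\le1$, and
$$\mathbb E\hat g^{q'}\le\mathbb Ee^{q'(\hat g-1)}\le1+q'^2\operatorname{Var}\hat g\le(1+\operatorname{Var}g)^{q'/2}=\|g\|_2^{q'}\le\|g\|_q^{q'} .$$

For several coordinates use induction. Apply the bound to one coordinate, exchange the $L^{q'}$ and $L^q$ norms by Minkowski's inequality, and apply the induction hypothesis to the remaining coordinates. ∎

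It follows that a product $f(\boldsymbol a)g(\boldsymbol S)$ can hardly decrease when we pass from $\mathbb E_0$ to $\mathbb E_1$.

**Lemma 6.** *Let $f(\boldsymbol a)$, $g(\boldsymbol S)$ and $\varphi(\boldsymbol s)$ take values in $[0,1]$, and fix $\alpha'\in[M]$. Then*
$$\mathbb E_1\big[fg\,\varphi(\boldsymbol s_\alpha)\,1_{\alpha\ne\alpha'}\big]\ge\mathbb E_0[fg\hat\varphi]-5m^{-6}\,\mathbb E_0[fg]-e^{-10\Delta}.$$

*Proof.* The claim is trivial if $\mathbb Ef\le e^{-10\Delta}$. Otherwise let $\bar f=f/\mathbb Ef\le e^{10\Delta}$ and $\tilde f(\boldsymbol s)=\mathbb E[\bar f(\boldsymbol a)\mid\boldsymbol s]$. Let $\chi$ indicate the event $\tilde f>m^{6q}$, which has probability at most $m^{-6q}$. Hölder's inequality and Lemma 5 give
$$\mathbb E[\tilde f\chi]=\mathbb E[\bar f\hat\chi]\le(\max\bar f)^{1/(10\Delta)}\|\hat\chi\|_{10\Delta}\le3m^{-6}.$$
Thus $Z=\tilde f\varphi(1-\chi)$ lies in $[0,m^{6q}]$ and has mean at least $\mu-3m^{-6}$, where $\mu=\mathbb E[\bar f\hat\varphi]\le1$. By Hoeffding's inequality,
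$$\bar Z:=\frac1M\sum_{\alpha\ne\alpha'}Z(\boldsymbol s_\alpha)\ge\mu-5m^{-6}$$
except with probability $\exp(-2(M-1)m^{-12-12q})\le e^{-10\Delta}$. The left side of the lemma is at least
$$\mathbb Ef\cdot\mathbb E[g\bar Z]\ge\mathbb Ef\cdot\big((\mu-5m^{-6})\mathbb Eg-e^{-10\Delta}\big),$$
which proves the claim. ∎

## 5 Constructing the Instance

We first describe a general way to obtain instances. Let $\mathcal R$ be a finite set. Suppose each element carries a vector $\boldsymbol a\in\{0,\dots,m^3\}^m$ and a vector of *features* $\boldsymbol\phi\in\{0,1\}^{n_1}$, where $n_1\ge m$. Let $\mathcal K$ be the cone of functions on $\mathcal R$ of the form $\boldsymbol x^T\boldsymbol\phi$ with $\boldsymbol x\ge\boldsymbol 0$. A function $\Phi$ is *safe* if $\Phi-\boldsymbol h^T\boldsymbol a\in\mathcal K$ for every $\boldsymbol h\in\mathcal U$.

**Lemma 7.** *There is an instance of encoding length polynomial in $n_1$ with the following property. If it has a formulation of size $N$ and factor $\rho$, then there are $N+n_1+1$ nonnegative functions on $\mathcal R$ whose conic hull contains $\Phi-\|\boldsymbol a\|/\rho$ for every safe $\Phi$.*

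*Proof.* Let $\mathcal L$ be the space of pairs $(\boldsymbol u,\boldsymbol u')$ with $\boldsymbol u^T\boldsymbol a=\boldsymbol u'^T\boldsymbol\phi$ on all of $\mathcal R$. By Cramer's rule it has an integer basis of polynomial encoding length. Choose $\boldsymbol B$ and $\boldsymbol D$ so that the columns of $\binom{\boldsymbol B}{-\boldsymbol D}$ are the basis vectors and their negatives. Set $\boldsymbol C=\boldsymbol I$, and let $\boldsymbol A,\boldsymbol b,\boldsymbol d$ be zero.

A vector $\boldsymbol x\ge\boldsymbol 0$ is now robustly feasible exactly if every $\boldsymbol h\in\mathcal U$ admits $(\boldsymbol u,\boldsymbol u')\in\mathcal L$ with $\boldsymbol u\ge\boldsymbol h$ and $\boldsymbol u'\le\boldsymbol x$. Every such $\boldsymbol x$ therefore satisfies $\boldsymbol x^T\boldsymbol\phi\ge\|\boldsymbol a\|$ on $\mathcal R$.

Let $\Phi$ be safe. Taking $\boldsymbol h=\boldsymbol 0$ gives $\Phi=\boldsymbol x_\Phi^T\boldsymbol\phi$ with $\boldsymbol x_\Phi\ge\boldsymbol 0$. If $\Phi-\boldsymbol h^T\boldsymbol a=\boldsymbol x'^T\boldsymbol\phi$ with $\boldsymbol x'\ge\boldsymbol 0$, then $(\boldsymbol h,\boldsymbol x_\Phi-\boldsymbol x')\in\mathcal L$. So $\boldsymbol x_\Phi$ is robustly feasible.

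Add variables $\tilde{\boldsymbol x}\ge\boldsymbol x$ to the formulation. Its projection to $\tilde{\boldsymbol x}$ contains $\rho\boldsymbol x_\Phi$, since a separating vector $\boldsymbol c$ would be nonnegative and violate Definition 1. By Farkas' lemma, each valid expression $\tilde{\boldsymbol x}^T\boldsymbol\phi-\|\boldsymbol a\|$ equals, on this polyhedron, a nonnegative combination of $1$ and the $N+n_1$ slacks. The multipliers are the required functions on $\mathcal R$: evaluate at a point that projects to $\rho\boldsymbol x_\Phi$ and divide by $\rho$. ∎

**The linear system.** For given $(\boldsymbol a,\boldsymbol S)$, consider the following equations in the unknowns $\boldsymbol\ell=(t,o,(\kappa_\alpha),(\sigma_\alpha),(\eta_j))$:
$$\begin{aligned}t-\kappa_\alpha-\sigma_\alpha&=0&&\alpha\in[M],\\ \sum_\alpha(s_{\alpha j}-\bar w)\kappa_\alpha+o-\eta_j-(a_j-\bar w)&=0&&j\in\mathcal J.\end{aligned}\tag{3}$$
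A *solution* always means a nonnegative integer solution. All coefficients and constant terms are integers of absolute value at most $m^4$. The coefficients depend only on $\boldsymbol S$, and the constant terms only on $\boldsymbol a$. Define
$$\operatorname{cost}(\boldsymbol\ell)=Wt+mo+2\delta v\sum_\alpha\kappa_\alpha .$$

**The encoding.** Let $n=M^{18}$. There are *slots* $0,\dots,n$, and each slot has $m^4$ *ports*. A *word* $\boldsymbol\zeta$ has the following symbols:

- For each slot $u\in[n]$, a *type*, which names one of the unknowns or is blank.
- For each equation $i$ and each port $p$, two symbols $\psi_i(p)$ and $\psi'_i(p)$, each a port or $\bot$.

We use the ports and $\bot$ as a common alphabet $\Sigma$. Unknowns are named by distinct ports, and any other type counts as blank. Thus $\boldsymbol\zeta\in\Sigma^I$, with $|\Sigma|\le M^{19}$ and $|I|\le M^{20}$. The word assigns to each unknown $\tau$ the number $\ell_\tau(\boldsymbol\zeta)$ of slots of type $\tau$.

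In equation $i$, slot $0$ carries the constant term. Every other slot carries the coefficient of its type, or $0$ if it is blank. If a slot carries the integer $E$, its first $|E|$ ports receive the sign of $E$, and its other ports receive sign $0$. These signs $\operatorname{sg}_i(p)$ sum to the left side $R_i$ of equation $i$ at $\boldsymbol\ell(\boldsymbol\zeta)$.

An *arc* of equation $i$ is a pair of ports $(p,p')$ with $\psi_i(p)=p'$ and $\psi'_i(p')=p$. Define the *defects*
$$\theta_i(p)=1_{\text{an arc leaves }p}+1_{\operatorname{sg}_i(p)=1}-1,\qquad\theta'_i(p)=1_{\text{an arc enters }p}+1_{\operatorname{sg}_i(p)=-1}-1 .$$
As many ports are left by an arc as are entered by one. Hence
$$R_i=\sum_p\big(\theta_i(p)-\theta_i'(p)\big).\tag{4}$$
We set
$$\Phi=(1+\delta)v+\operatorname{cost}(\boldsymbol\ell(\boldsymbol\zeta))+m^5\sum_{i,p}\big(|\theta_i(p)|+|\theta'_i(p)|\big)\ \le M^{21}.\tag{5}$$

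**The features.** Let $L=M^{210}$. A vector of *pointers* $\boldsymbol\pi\in[L]^I$ and a *table* $\boldsymbol Y\in\Sigma^{I\times[L]}$ determine the word $\zeta_i=Y(i,\pi_i)$. Let $\mathcal R$ consist of all pairs $(\boldsymbol a,\boldsymbol\pi)$, where $\boldsymbol a$ ranges over the outcomes from Section 4.

The features are the indicators of conjunctions that fix at most three pointers and at most one entry of $\boldsymbol a$. There are $n_1\le M^{700}$ of them. The instance of Theorem 2 is the one that Lemma 7 provides for these data. Each pair $(\boldsymbol S,\boldsymbol Y)$ turns (5) into a function on $\mathcal R$.

**Lemma 8.** *For every $(\boldsymbol S,\boldsymbol Y)$, the function $\Phi$ is safe.*

*Proof.* A conjunction that fixes at most three symbols of $\boldsymbol\zeta$ and at most one entry of $\boldsymbol a$ is a sum of features. So $\mathcal K$ contains $1$, all counts $\ell_\tau$, and all $\omega-a_j$ with $j\in\mathcal J$. A defect can be evaluated by successively reading at most three symbols and one entry of $\boldsymbol a$. So $\mathcal K$ also contains every nonnegative function of one defect. By (4),
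$$\mu R_i+m^5\sum_p\big(|\theta_i(p)|+|\theta_i'(p)|\big)\in\mathcal K\qquad\text{for }0\le\mu\le m^5.\tag{6}$$

Given $\boldsymbol h$, take $\boldsymbol h'$ from Lemma 3 and write $\mu_\alpha=\mu_\alpha(\boldsymbol h')$. Let $R_\alpha$ and $R_j$ denote the left sides in the two lines of (3). Expanding gives
$$\begin{aligned}\operatorname{cost}(\boldsymbol\ell)-\sum_jh'_j(a_j-\bar w)={}&\sum_\alpha\mu_\alpha R_\alpha+\sum_jh'_jR_j+\Big(W-\sum_\alpha\mu_\alpha\Big)t+\Big(m-\sum_jh_j'\Big)o\\&+\sum_\alpha\Big(2\delta v+\mu_\alpha-\sum_jh'_j(s_{\alpha j}-\bar w)\Big)\kappa_\alpha+\sum_\alpha\mu_\alpha\sigma_\alpha+\sum_jh'_j\eta_j .\end{aligned}$$
The first two sums on the right are absorbed by the defects through (6). All remaining coefficients are nonnegative. Together with Lemma 3, this shows $\Phi-\boldsymbol h^T\boldsymbol a\in\mathcal K$. ∎

## 6 The Limits of Small Formulations

We now remove the two layers of the encoding, beginning with the pointers. Let $d_0=2\Delta/\ln L\le m$. Write $\mathbb E_{\boldsymbol\zeta}$ for the expectation over a uniform pair $(\boldsymbol\pi,\boldsymbol Y)$ with word $\boldsymbol\zeta$. For a function $g$ of the table, $J\subseteq I$ and $\boldsymbol\lambda\in[L]^J$, let $g_{J,\boldsymbol\lambda,\boldsymbol\zeta_J}$ be the mean of $g$ over the tables with $Y(i,\lambda_i)=\zeta_i$ for all $i\in J$.

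The next lemma follows [11, 12]. We prove it because we need the coefficients to depend on $f$ and $g$ separately.

**Lemma 9.** *For each $f:[L]^I\to[0,1]$ there are numbers $f_{J,\boldsymbol\lambda}\in[0,1]$, indexed by $|J|\le d_0$ and $\boldsymbol\lambda\in[L]^J$, such that for every $[0,1]$-valued $g$ and every $\boldsymbol\zeta$,*
$$\big|\mathbb E_{\boldsymbol\zeta}[f(\boldsymbol\pi)g(\boldsymbol Y)]-G\big|\le M^{-11}G+2e^{-\Delta},\qquad\text{where }G=\sum_{J,\boldsymbol\lambda}f_{J,\boldsymbol\lambda}\,g_{J,\boldsymbol\lambda,\boldsymbol\zeta_J}.$$

*Proof.* Give $\boldsymbol\pi$ the measure $f(\boldsymbol\pi)L^{-|I|}$. While the total measure exceeds $e^{-\Delta}$, choose an inclusion-maximal $J$ for which some event $\boldsymbol\pi_J=\boldsymbol\lambda$ carries at least an $L^{-|J|/2}$ fraction of it. Remove this piece and call its measure $f_{J,\boldsymbol\lambda}$. No pair $(J,\boldsymbol\lambda)$ occurs twice, and unused pairs get the value $0$. From $L^{-|J|}\ge L^{-|J|/2}e^{-\Delta}$ we obtain $|J|\le d_0$.

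Normalize one piece to a probability distribution. By maximality, $\Pr[\boldsymbol\pi_K=\boldsymbol\lambda']\le L^{-|K|/2}$ whenever $K\cap J=\emptyset$. Let $\mathbb E'$ refer to a uniform table with $Y(i,\lambda_i)=\zeta_i$ for $i\in J$. The piece contributes $f_{J,\boldsymbol\lambda}\,\mathbb E'[gH]$, where
$$H=\mathbb E_{\boldsymbol\pi}\prod_{i\notin J}(1+X_{i,\pi_i}),\qquad X_{i,\lambda}=|\Sigma|\,1_{Y(i,\lambda)=\zeta_i}-1 .$$
The $X_{i,\lambda}$ are independent, centered and bounded in absolute value by $|\Sigma|$.

Expand the product. Each nonempty $K\subseteq I\setminus J$ contributes a multilinear form of degree $|K|$ whose coefficient vector has Euclidean norm at most $L^{-|K|/4}$. By convexity, replacing each $X_{i,\lambda}$ by $|\Sigma|$ times a uniform sign does not decrease the $L^\Delta$ norm of this form. Bonami's inequality [16, Theorem 9.21] states that $\|P\|_\Delta\le(\Delta-1)^{j/2}\|P\|_2$ for polynomials $P$ of degree $j$ in uniform signs and $\Delta\ge2$. Therefore
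$$\|H-1\|_\Delta\le\big(1+|\Sigma|\sqrt\Delta\,L^{-1/4}\big)^{|I|}-1\le2M^{-12}.$$
Hölder's inequality now gives
$$|\mathbb E'[g(H-1)]|\le2M^{-12}(\mathbb E'g)^{1-1/\Delta}\le M^{-11}(\mathbb E'g+e^{-\Delta}).$$
Sum over the pieces, whose measures total at most $1$. The leftover measure contributes at most $e^{-\Delta}$. ∎

For a solution $\boldsymbol\ell$ of (3) with $|\boldsymbol\ell|\le M^6$, define a *random word for $\boldsymbol\ell$* as follows. Assign types uniformly subject to the counts $\boldsymbol\ell$, using $\bot$ for blanks. Each equation $i$ then has equally many positive and negative ports. Independently for each $i$, let $\psi_i$ be a uniform bijection from the nonpositive to the nonnegative ports, and let $\psi'_i$ be its inverse. All remaining symbols are $\bot$. Every defect of this word is zero.

We say that a function of $(\boldsymbol a,\boldsymbol S)$ has *mass* at most $Z$ if it is a nonnegative combination of products $f(\boldsymbol a)g(\boldsymbol S)$ of $[0,1]$-valued functions, with coefficients summing to at most $Z$.

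**Lemma 10.** *Fix a conjunction on at most $d_0$ symbols. There are functions $\gamma_{\boldsymbol\nu}(\boldsymbol a,\boldsymbol S)$ of total mass at most $e^{2\Delta}$ such that, for every solution with $|\boldsymbol\ell|\le M^6$, a random word for $\boldsymbol\ell$ satisfies the conjunction with probability*
$$(1\pm M^{-11})\sum_{\boldsymbol\nu}\gamma_{\boldsymbol\nu}\,(\boldsymbol\ell)_{\boldsymbol\nu}.$$

*Proof.* The conjunction involves at most $2d_0$ slots, through their types or as owners of arguments and values of the $\psi_i,\psi_i'$. Split it into cases by also fixing the types of these slots. There are at most $(3M)^{2d_0}\le e^{2\Delta}$ cases. Discard those that prescribe an unused value, or whose arcs do not form a partial injection in some equation.

Suppose a remaining case involves $s$ slots of $[n]$, of which $\nu_\tau$ have type $\tau$, and prescribes $j_i$ distinct arcs in equation $i$. Its arcs and symbols $\bot$ must agree with the signs of their ports. Since the types are fixed, each such sign depends only on $\boldsymbol a$ or only on $\boldsymbol S$. Agreement is thus indicated by a product $f(\boldsymbol a)g(\boldsymbol S)$. The case has probability
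$$f(\boldsymbol a)g(\boldsymbol S)\,(\boldsymbol\ell)_{\boldsymbol\nu}\,\frac{(n-|\boldsymbol\ell|)_{s-|\boldsymbol\nu|}}{(n)_s}\prod_i\frac1{(m^4(n+1)-Z_i)_{j_i}},$$
where $Z_i\le m^4(|\boldsymbol\ell|+1)$ counts the positive ports of equation $i$.

The fractions contain at most $5d_0\le5m$ linear factors. Each equals $n$ or $m^4n$ up to relative error $2M^{-12}$. Up to relative error $M^{-11}$, their combined value is therefore the constant $n^{-|\boldsymbol\nu|}(m^4n)^{-\sum_ij_i}\le1$. ∎

On a random word for $\boldsymbol\ell$, the function $\Phi-\|\boldsymbol a\|/\rho$ takes the value
$$F(\boldsymbol\ell)=(1+\delta)v+\operatorname{cost}(\boldsymbol\ell)-\|\boldsymbol a\|/\rho .$$
Given a small formulation, the last two lemmas approximate $F$ by a nonnegative combination of falling factorials. Since $F$ grows only linearly, the terms of higher degree must be negligible.

**Lemma 11.** *Suppose the instance has a formulation of factor $\rho$ and size at most $e^{\Delta/4}$. Then there are functions $\gamma_0$ and $\gamma_\tau$ of $(\boldsymbol a,\boldsymbol S)$, of total mass at most $e^{7\Delta}$, such that*
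$$\Big|F(\boldsymbol\ell)-\gamma_0-\sum_\tau\gamma_\tau\ell_\tau\Big|\le\frac2M$$
*for all $(\boldsymbol a,\boldsymbol S)$ and all solutions with $|\boldsymbol\ell|\le2M$.*

*Proof.* By Lemmas 7 and 8, $\Phi-\|\boldsymbol a\|/\rho$ is a sum of at most $e^{\Delta/2}$ nonnegative products $f(\boldsymbol a,\boldsymbol\pi)g(\boldsymbol S,\boldsymbol Y)$. By (5) we can rescale so that $f$ and $g$ take values in $[0,1]$ and each product has a coefficient of at most $M^{21}$.

Apply Lemma 9 to $f(\boldsymbol a,\cdot)$ and $g(\boldsymbol S,\cdot)$. The numbers $f_{J,\boldsymbol\lambda}$ are functions of $\boldsymbol a$ alone. For each value of $\boldsymbol\zeta_J$, the numbers $g_{J,\boldsymbol\lambda,\boldsymbol\zeta_J}$ are functions of $\boldsymbol S$ alone. There are at most $(1+|I|L|\Sigma|)^{d_0}\le e^{4\Delta}$ triples $(J,\boldsymbol\lambda,\boldsymbol\zeta_J)$.

Now average over a random word for a solution with $|\boldsymbol\ell|\le M^6$, and apply Lemma 10. We obtain
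$$G(\boldsymbol\ell)=\sum_{\boldsymbol\nu}\gamma_{\boldsymbol\nu}(\boldsymbol a,\boldsymbol S)\,(\boldsymbol\ell)_{\boldsymbol\nu},$$
with coefficients independent of $\boldsymbol\ell$ and of total mass at most $M^{21}e^{\Delta/2}e^{4\Delta}e^{2\Delta}\le e^{7\Delta}$. We have incurred two relative errors $M^{-11}$ and an additive error $2M^{21}e^{-\Delta/2}\le M^{-3}$. Since $0\le F(\boldsymbol\ell)\le M^8$, this gives
$$|F(\boldsymbol\ell)-G(\boldsymbol\ell)|\le1/M\qquad\text{for all solutions with }|\boldsymbol\ell|\le M^6.\tag{7}$$

Let $|\boldsymbol\ell|\le2M$ and $K=M^4$. Obtain $\boldsymbol\ell'$ from $K\boldsymbol\ell$ by adding $(K-1)\bar w$ to $o$ and $(K-1)a_j$ to each $\eta_j$. Then $\boldsymbol\ell'$ solves (3), with $|\boldsymbol\ell'|\le3KM\le M^6$ and $G(\boldsymbol\ell')\le F(\boldsymbol\ell')+1\le KM^3$. Since $\boldsymbol\ell'\ge K\boldsymbol\ell$, we have $(\boldsymbol\ell')_{\boldsymbol\nu}\ge K^{|\boldsymbol\nu|}(\boldsymbol\ell)_{\boldsymbol\nu}$. Hence
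$$0\le\sum_{|\boldsymbol\nu|\ge2}\gamma_{\boldsymbol\nu}(\boldsymbol\ell)_{\boldsymbol\nu}\le K^{-2}G(\boldsymbol\ell')\le1/M .$$
Drop these terms in (7). ∎

*Proof of Theorem 2.* Suppose there is a formulation of factor $\rho$ and size at most $e^{\Delta/4}$. Take the functions from Lemma 11. Below, unknowns that are not mentioned are zero.

The values $o=\omega$ and $\eta_j=\omega+\bar w-a_j$ solve (3). As $\gamma_0\ge0$,
$$\omega\gamma_o+\sum_j(\omega+\bar w-a_j)\gamma_{\eta_j}\le(1+\delta)v+m\omega-\|\boldsymbol a\|/\rho+2/M.\tag{8}$$
To this solution we can add any one of the following vectors and obtain a solution with $|\boldsymbol\ell|\le2M$:

- $t=1$ and all $\sigma_\alpha=1$;
- $o=1$ and all $\eta_j=1$;
- for a given $\alpha$: $t=\kappa_\alpha=1$, $\sigma_{\alpha'}=1$ for $\alpha'\ne\alpha$, $o=\bar w$, and $\eta_j=s_{\alpha j}$.

Taking differences in Lemma 11 and using $\gamma_{\kappa_\alpha}\ge0$ gives
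$$\gamma_t+\sum_\alpha\gamma_{\sigma_\alpha}=W\pm\frac4M,\qquad\gamma_o+\sum_j\gamma_{\eta_j}=m\pm\frac4M,\tag{9}$$
$$\Psi_\alpha:=\gamma_t+\sum_{\alpha'\ne\alpha}\gamma_{\sigma_{\alpha'}}+\bar w\gamma_o+\sum_js_{\alpha j}\gamma_{\eta_j}\le W+m\bar w+2\delta v+1.\tag{10}$$
Add the first equation of (9) to $\omega+\bar w$ times the second, and subtract (8). This yields
$$\Psi:=\gamma_t+\sum_{\alpha'}\gamma_{\sigma_{\alpha'}}+\bar w\gamma_o+\sum_ja_j\gamma_{\eta_j}\ge W+m\bar w+\|\boldsymbol a\|/\rho-(1+\delta)v-1.\tag{11}$$

Apply Lemma 6 to each product in $\Psi_\alpha$. For $\gamma_{\eta_j}$ use $\varphi(\boldsymbol s)=s_j/m^4$, so that $\hat\varphi=a_j/m^4$. For the other terms use $\varphi=1$. Where no index is excluded, omitting the indicator only increases the left side of the lemma. We obtain
$$\mathbb E_1\Psi_\alpha\ge\mathbb E_0\Psi-5m^{-6}\,\mathbb E_0\Big[\gamma_t+\sum_{\alpha'}\gamma_{\sigma_{\alpha'}}+m^4\Big(\gamma_o+\sum_j\gamma_{\eta_j}\Big)\Big]-m^4e^{7\Delta-10\Delta}.$$
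By (9) and Lemma 4, the bracket has mean at most $3m^5$. Thus $\mathbb E_1\Psi_\alpha\ge\mathbb E_0\Psi-1$.

Since $\mathbb E_0W=\mathbb E_1W$, inequalities (10) and (11) now imply
$$\mathbb E\|\boldsymbol a\|/\rho\le(1+3\delta)v+3\le(1+4\delta)v .$$
By Lemma 2, $\rho\ge\frac{1-\delta}{1+4\delta}\beta_\Lambda>(1-\varepsilon)\beta_\Lambda$. ∎

## 7 Choosing the Size of the Program

In this section $q=\lceil\ln m\rceil$, so the instances have length $m^{O(\ln m)}$. We fix $\varepsilon\in(0,1)$, let $m$ be large, and write $C'$ for a sufficiently large constant. The first consequence converts a guarantee for arbitrary formulations into a guarantee for domination.

**Corollary 2.** *Let $\mathcal U$ be symmetric and $N\ge m^{\ln m}$. If all these instances have formulations of factor $\rho$ and size at most $N$, then $\mathcal U$ is dominated by a polytope in $(1+\varepsilon)\rho\,\mathcal U$ with $N^{O(\ln^3m)}$ vertices.*

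*Proof.* Let $\Lambda=\min\{m-1,\lceil C'\ln^2m\ln N\rceil\}$. If $\Lambda=m-1$, then $\beta_\Lambda=1$. Otherwise Theorem 2 gives $\rho>(1-\varepsilon/3)\beta_\Lambda$. Apply Theorem 1. ∎

**Corollary 3.** *Let $\mathcal U=\mathcal U_\Gamma$, $1\le\rho\le(1-\varepsilon)m/\Gamma$ and $\Gamma/\rho\ge C'\ln^4m$. GPA attains the factor $\rho$ with $\exp(O(\frac\Gamma\rho\ln m))$ vertices. On some instance of length $m^{O(\ln m)}$, every formulation with factor $\rho$ has size $\exp(\Omega(\frac\Gamma{\rho\ln^2m}))$.*

*Proof.* For the upper bound use Corollary 1 with $\Lambda=\lceil\Gamma/\rho\rceil$, or the scaled budget policy of [13]. For the lower bound let $\Lambda=\lfloor\varepsilon\Gamma/(2\rho)\rfloor$. Corollary 1 gives
$$\frac1{\beta_\Lambda}\le\frac\Lambda\Gamma+\frac\Gamma m\le\frac{1-\varepsilon/2}\rho ,$$
so Theorem 2 applies with $\varepsilon/2$. ∎

For example, let $m$ be even and $\Gamma=m/2$. The quasi-nominal solution has factor $2$ with one scenario. The factor $1.99$ requires $\exp(\Omega(m/\ln^2m))$ inequalities.

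**Corollary 4.** *Let $\mathcal U$ be the nonnegative part of the Euclidean unit ball, $\rho\ge2$ and $m/\rho^4\ge C'\ln^4m$. GPA attains the factor $\rho$ with $\exp(O(\frac m{\rho^4}\ln m))$ vertices. On some instance of length $m^{O(\ln m)}$, every formulation with factor $\rho$ has size $\exp(\Omega(\frac m{\rho^4\ln^2m}))$.*

*Proof.* Here $\|\cdot\|$ is the Euclidean norm. For sorted $\boldsymbol w$, let $\omega=w_\Lambda$ and let $\bar w$ be the mean of the last $m-\Lambda$ entries. Then
$$\|\boldsymbol w\|^2\le\|\boldsymbol w^\Lambda\|^2+(m-\Lambda)\omega\bar w,\qquad\|\boldsymbol w^\Lambda\|^2\ge2\sqrt{\Lambda(m-\Lambda)}\,\omega\bar w .$$
So $\beta_\Lambda^2\le1+\frac12\sqrt{m/\Lambda}$. The indicator vector of the first $\lfloor\sqrt{m\Lambda}\rfloor$ coordinates has $\|\boldsymbol w^\Lambda\|^2\le2\Lambda$, so $\beta_\Lambda^2\ge\frac14\sqrt{m/\Lambda}$. Use Theorem 1 with $\Lambda=\lceil m/\rho^4\rceil$, and Theorem 2 with $\Lambda=\lfloor m/(4\rho)^4\rfloor$ and $\varepsilon=\frac12$. ∎

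## 8 Conclusion

For symmetric uncertainty sets, one dominating polytope gives nearly the best worst-case trade-off available to linear formulations of (1). On instances of quasi-polynomial length, the remaining room is a factor $1+\varepsilon$ in quality together with a factor $O(\ln^3m)$ in the exponent of the size. This also bounds what can be gained by combining polytopes or adapting them to the constraint matrices.

For *small and medium budgets*, the exponential dependence of the scaled budget policy on $\Gamma/\rho$ is necessary up to logarithmic factors. For *large budgets*, starting at a constant times $\sqrt m\ln^2m$, even the constant in the quasi-nominal factor is expensive to improve.

The lower bound is asymptotic and its constants are large. It uses many certain rows and a general recourse matrix, so it does not settle structured cases such as the Transportation Location Problem. It also does not cover semidefinite models, or algorithms that select constraints after seeing $\boldsymbol c$. We leave open whether Corollary 2 holds without symmetry.

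## References

1. Ben-Tal, A., El Housni, O., Goyal, V.: A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. Mathematical Programming **182**, 57–102 (2020)
2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Mathematical Programming **99**, 351–376 (2004)
3. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Mathematical Programming **134**, 491–531 (2012)
4. Bertsimas, D., Sim, M.: The price of robustness. Operations Research **52**, 35–53 (2004)
5. Braun, G., Fiorini, S., Pokutta, S., Steurer, D.: Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research **40** (2015)
6. Braverman, M., Moitra, A.: An information complexity approach to extended formulations. In: STOC (2013)
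7. El Housni, O., Goyal, V.: Piecewise static policies for two-stage adjustable robust linear optimization. Mathematical Programming **169** (2018)
8. El Housni, O., Goyal, V.: On the optimality of affine policies for budgeted uncertainty sets. Mathematics of Operations Research **46** (2021)
9. Feige, U., Jain, K., Mahdian, M., Mirrokni, V.: Robust combinatorial optimization with exponential scenarios. In: IPCO, pp. 439–453 (2007)
10. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Separations in proof complexity and TFNP. In: FOCS (2022)
11. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing **45** (2016)
12. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: FOCS (2017). arXiv:1703.07666
13. Grunau, L., Niemann, T., Stiller, S.: General polyhedral approximation of two-stage robust linear programming. Preprint
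14. Guruswami, V., Radhakrishnan, J.: Tight bounds for communication-assisted agreement distillation. In: CCC (2016)
15. Kothari, P., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: STOC (2017)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
17. Poss, M., Kurtz, J., Goerigk, M., Henke, D.: The complexity landscape of robust (integer) linear programming. arXiv:2608.21574 (2026)
18. Razborov, A.: On the distributional complexity of disjointness. Theoretical Computer Science **106**, 385–390 (1992)
19. Thomä, S., Walther, G., Schiffer, M.: Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. Mathematical Programming (2024). arXiv:2207.00403
20. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**, 441–466 (1991)
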